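\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\QQ}{\mathbb{Q}}
\newcommand{\sO}{\tilde{O}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cT}{\mathcal{T}}
\DeclareMathOperator{\hgt}{ht}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Exact Gaussian elimination on integer matrices\\ in softly cubic bit complexity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Fraction-free Gaussian elimination on an $n\times n$ matrix of $b$-bit integers produces
triangular factors of $\sO(n^3b)$ bits. Bareiss's algorithm computes them in $\sO(n^4b)$ bit
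operations, and matrix multiplication with exponent $\omega$ lowers this to $\sO(n^{\omega+1}b)$.
We give a Las Vegas algorithm that computes the same factors in an expected $\sO(n^3b)$ bit
operations, which is optimal up to logarithmic factors. Nothing is assumed on the rank or the
conditioning of the matrix. The pivot rows may be chosen by partial pivoting, or by any other
rule that inspects the current column, whose own cost is then added. Exact Gram--Schmidt
orthogonalization has the same cost. We also compute all the leading principal minors, zero or
not, in an expected $\sO(n^{\omega}b)$ bit operations, which is the bound known for the
determinant alone. The common tool rewrites an $m\times m$ Schur complement of the input as a
Schur complement of an integer matrix of dimension at most $6m$ with entries of $\sO(nb/m)$ bits.
\end{abstract}

\section{Introduction}\label{sec:intro}

\citet{Edm67} and \citet{Bar68} have shown that Gaussian elimination on an integer matrix can be
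organized so that every stored number is a minor of the input. For an $n\times n$ matrix with
$b$-bit entries these numbers have $\sO(nb)$ bits, and the elimination takes $\sO(n^4b)$ bit
operations. The same scheme gives exact Gram--Schmidt orthogonalization \citep{EKM96}. With the
block recursion of \citet{BuHo74} the cost drops to $\sO(n^{\omega+1}b)$ (see \citealp{Sto00}, and
\citealp{Mal25} for a recent fraction-free version). To our knowledge this is the best bound
available for the triangular factors, although they occupy only $\sO(n^3b)$ bits. It is also the
best we know of for the sequence of leading principal minors, which occupies $\sO(n^2b)$ bits.

The extra factor $n$ comes from the length of the operands. For the determinant alone it has been
removed in both settings where it occurs. Over an abstract ring, the line of work opened by
\citet{Kal92} has recently reached $O(n^\omega)$ operations without divisions \citep{Vil26}. Over
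the integers, \citet{Sto05} has obtained a Las Vegas algorithm in $\sO(n^\omega b)$ bit operations.
These algorithms keep most of their operands short, and in doing so they bypass the minors that
elimination would produce.

Our starting point is the study by \citet{Vil08} of what happens when many minors are wanted at
once. He differentiates Kaltofen's algorithm to get all the cofactors, and finds that the reversed
program meets long operands in its largest matrix products. His remedy is to evaluate power series
early, which is possible because only their value at one point is needed. Over the integers every
digit of every minor is needed. The closest result there is due to \citet{Sto15}, who computes an
inverse in $\sO(n^3(b+\log\kappa))$ bit operations, with $\kappa$ the condition number. Elimination
asks for minors of all orders, attached to $n$ nested submatrices that may each be ill conditioned.
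Treating these submatrices one at a time is too expensive.

In this paper we show that elimination itself can be carried out without the extra factor. All our
algorithms are of the Las Vegas type, and the bounds are on the expected number of bit operations.
\begin{itemize}
\item The fraction-free triangular factors of any integer matrix are computed in $\sO(n^3b)$ bit
operations, for any row pivoting rule, apart from the cost of the rule (Theorem~\ref{thm:lu}). This
matches the size of the output, and does not require fast matrix multiplication. Exact
Gram--Schmidt orthogonalization follows (Corollary~\ref{cor:gs}).
\item The determinants of $n$ matrices, each obtained from the previous one by replacing a column,
are computed together in $\sO(n^\omega b)$ bit operations (Theorem~\ref{thm:seq}). This covers all
the leading principal minors, and any $n$ prescribed entries of the adjoint
(Corollary~\ref{cor:minors}).
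\end{itemize}

The method is to keep Schur complements unevaluated. For polynomial matrices, minimal kernel bases
allow one to halve the dimension while doubling the degree, and this leads to essentially optimal
inversion \citep{JeVi05,ZLS15}. The direct integer analogue would call for lattice reduction. We
avoid it by allowing auxiliary rows and columns. An $m\times m$ block of a Schur complement of the
input is stored as a Schur complement of a new integer matrix, of dimension $O(m)$, with entries of
$\sO(nb/m)$ bits. We call \emph{condensation} the operation that restores this shape after the block
has been cut or updated (Theorem~\ref{thm:condense}). Its output size depends on an invariant of the
block, its height, so that no loss accumulates along a recursion.

Condensation has three ingredients. A Cayley-type transform replaces the block by a matrix of norm
at most one, which removes every question of conditioning. The fractional part of that matrix is
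then written as a sum of outer products. For this we adapt, from inverses to Schur complements, the
extraction of invariant factors by random projections of \citet{EGV00}, \citet{Sto15}, and
\citet{BLS20,BLS23}. Finally each outer product is cut into short pieces, in the spirit of partial
linearization \citep{GSSV12,BLS23}.

We recall fraction-free elimination in Section~\ref{sec:bareiss}, and introduce our representation
in Section~\ref{sec:desc}. The three ingredients are developed in Section~\ref{sec:steps} and
assembled in Section~\ref{sec:condense}. Sections~\ref{sec:lu} and~\ref{sec:seq} give the two
applications. The published algorithms that we use as subroutines are stated in the Appendix.

\medskip
\noindent{\bf Cost functions.}
We count bit operations, with softly linear algorithms for integer multiplication, division and gcd
\citep{vzGG13}. We fix $2<\omega\le 3$ such that $n\times n$ integer matrices can be multiplied in
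$O(n^\omega)$ ring operations, and in $\sO(n^\omega b)$ bit operations for $b$-bit entries. The
notation $\sO$ omits factors polynomial in the logarithms of the dimensions and bit lengths. A Las
Vegas algorithm always returns a correct result, and its cost is its expected cost. Logarithms are
in base two, and $b\ge1$ throughout.

\section{Fraction-free elimination}\label{sec:bareiss}

Let $A\in\ZZ^{n\times n}$ have entries bounded by $2^b$ in absolute value. A rectangular matrix is
completed with zeros. The columns are processed from left to right. When column $j$ is reached, some
pivot rows $\rho=(\rho_1,\ldots,\rho_k)$ and pivot columns $\gamma=(\gamma_1,\ldots,\gamma_k)$ have
been chosen, with $\Delta_k=\det A[\rho,\gamma]\neq0$ and $\Delta_0=1$. The current matrix is
\begin{equation}\label{eq:schur}
S^{(j)}=A-A[:,\gamma]\,A[\rho,\gamma]^{-1}A[\rho,:]\in\QQ^{n\times n}.
\end{equation}
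This is the Schur complement of $A[\rho,\gamma]$ in $A$, with zeros in the pivot rows and columns.
The entry $(i,l)$ of $\Delta_kS^{(j)}$ is the minor $\det A[(\rho,i),(\gamma,l)]$.

If the integer column $\Delta_kS^{(j)}[:,j]$ is zero, we pass to the next column. Otherwise a
\emph{row pivoting rule} selects a non-zero entry in it. The rule may look at this column and at
the columns and pivots met before. Partial pivoting, for example, selects an entry of largest
absolute value. The selected entry is $\Delta_{k+1}$, its row is $\rho_{k+1}$, and
$\gamma_{k+1}=j$. We record
\[
L[:,k+1]=\Delta_kS^{(j)}[:,j],\qquad U[k+1,:]=\Delta_kS^{(j)}[\rho_{k+1},:].
\]
Then $S^{(j+1)}=S^{(j)}-L[:,k+1]\,U[k+1,:]/(\Delta_k\Delta_{k+1})$. Since $S^{(n+1)}=0$, we end with
\begin{equation}\label{eq:ldu}
A=LD^{-1}U,\qquad D=\diag(\Delta_0\Delta_1,\ldots,\Delta_{r-1}\Delta_r),\quad r=\rank A.
\end{equation}
The integer matrix $U$ is in echelon form, and $L$ is lower triangular up to a row permutation.
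These are the \emph{fraction-free factors} of $A$ (see \citealp{MJK21}). The usual rational factors
are deduced in lowest terms by $O(n^2)$ gcds, in $\sO(n^3b)$ bit operations.

The output can have $\Omega(n^3b)$ bits. Take $b\ge2$, and the matrix with $2^b$ on the diagonal and
$1$ elsewhere. Partial pivoting selects the diagonal, and every entry below the pivot in column
$k+1$ of $L$ equals $(2^b-1)^k$.

\section{Descriptions and heights of rational matrices}\label{sec:desc}

A \emph{description} of $X\in\QQ^{r\times c}$ is a partitioned integer matrix
\[
M=\begin{bmatrix}P&Q\\R&T\end{bmatrix},\qquad P\text{ square and non-singular},\qquad
X=T-RP^{-1}Q.
\]
We call $P$ the \emph{inner block}; it may be empty. The description has \emph{format} $(N,b)$ if
$M$ has at most $N$ rows and $N$ columns, and entries bounded by $2^b$ in absolute value. This is an
integer counterpart of the realizations of linear system theory \citep{Kai80}.

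\begin{lem}\label{lem:ops}
Given descriptions of format $(N,b)$, one can write down, by copying entries and changing signs, a
description of format $(O(N),b)$ for a submatrix, a transpose, a $2\times2$ block matrix, a Schur
complement, a sum, a difference, a product, or an inverse of the matrices described.
\end{lem}

\begin{proof}
Submatrices, transposes and negations are immediate. For a block matrix $(X_{ij})$, take the direct
sum of the $P_{ij}$ as inner block, put $Q_{ij}$ in block column $j$ and $R_{ij}$ in block row $i$,
and take $T=(T_{ij})$. For the Schur complement of a non-singular submatrix of $X$, move the
corresponding rows and columns of $M$ into the inner block. Finally $X+X'$, $XX'$ and $X^{-1}$ are
the Schur complements of the leading blocks of
\[
\begin{bmatrix}I&X'\\-I&X\end{bmatrix},\qquad
\begin{bmatrix}I&X'\\-X&0\end{bmatrix},\qquad
\begin{bmatrix}X&I\\-I&0\end{bmatrix}.\qedhere
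\]
\end{proof}

Repeated use of the lemma makes the dimension grow, and taking a submatrix leaves the inner block
as large as it was. To say how small a description could be, we use the height of the graph of $X$
in the sense of \citet{Sch67}. Let $\mu(X)$ be the vector of all the minors of $X$, including the
empty minor $1$. Let $\delta(X)$ be the least common denominator of its entries. Then
$\delta(X)\mu(X)$ is a primitive integer vector, and we put
\begin{equation}\label{eq:height}
H(X)=\delta(X)\,\|\mu(X)\|_2=\delta(X)\det(I+XX^T)^{1/2},\qquad \hgt(X)=\log H(X).
\end{equation}
The second expression comes from the Cauchy--Binet formula. Zero rows and columns do not affect the
height.

\begin{lem}\label{lem:height}
If $X'$ is a submatrix or a Schur complement of $X$, then $\hgt(X')\le\hgt(X)$. An $r\times c$
integer matrix with entries bounded by $2^b$ has height at most $r(b+\frac12\log(c+1))$.
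\end{lem}

\begin{proof}
A minor of a Schur complement is, up to sign, a minor of $X$ divided by the determinant of the pivot
block. In both cases $\mu(X')$ is therefore proportional, up to signs, to a non-zero subvector of
the integer vector $\delta(X)\mu(X)$. The primitive vector in that direction is no longer than this
subvector. The second claim is Hadamard's inequality for the positive definite matrix $I+XX^T$.
\end{proof}

Thus a description of format $(N,b)$ can exist only if $N(b+\frac12\log(N+1))\ge\hgt(X)$.
Condensation will come within a constant factor of this bound, up to a term $O(N\log N)$. It relies
on the following computations, which we derive from known algorithms in the Appendix.

\begin{prop}\label{prop:basic}
Let $X$ be given by a description of format $(N,b)$, with $b\ge\log N$. Each task below has a Las
Vegas algorithm of cost $\sO(N^\omega b)$.
\begin{enumerate}
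\item[(i)] Decide whether $X=0$, compute $\rank X$, and compute $\det X$ if $X$ is square.
\item[(ii)] Complete a given set of columns of $X\in\QQ^{r\times c}$, by other columns of $X$, into
a basis of $\QQ^r$, or report that this is impossible.
\item[(iii)] Let $\lambda\ge b$ and $\kappa\lambda=O(Nb)$. Given an integer $1\le e\le2^\lambda$ and
an integer matrix $J$ with $\kappa$ columns and entries bounded by $2^\lambda$, return an integer
matrix with entries of $O(\lambda)$ bits. It is equal to $eXJ$ whenever $eXJ$ is an integer matrix
with entries bounded by $2^\lambda$.
\end{enumerate}
\end{prop}

\section{The three steps of condensation}\label{sec:steps}

For $Z\in\QQ^{r\times c}$, let $\Gamma(Z)$ be the finite subgroup of $(\QQ/\ZZ)^r$ generated by the
columns of $Z$. We denote its invariant factors by $d_1(Z),d_2(Z),\ldots$, with $d_{i+1}(Z)$ dividing
$d_i(Z)$, and $d_i(Z)=1$ for $i>\min(r,c)$. We call them the \emph{denominators} of $Z$. They do not
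change if an integer matrix is added to $Z$.

Unimodular transformations bring $Z$ to its Smith--McMillan form, a diagonal matrix of reduced
fractions whose denominators are the $d_i(Z)$. Hence $Z$ and $Z^T$ have the same denominators.
These transformations preserve the $\ZZ$-module generated by the minors. Reading the minors of the
diagonal form, one prime at a time, gives
\begin{equation}\label{eq:delta}
\delta(Z)=\prod_i d_i(Z).
\end{equation}

\subsection{Reduction to a bounded matrix}

The denominators of $X$ need not account for its height. The inverse of a unimodular matrix, for
instance, has no denominators and may have very long entries. We therefore replace
$X\in\QQ^{r\times c}$ by
\begin{equation}\label{eq:cayley}
Y=(I+K)^{-1}\in\QQ^{\nu\times\nu},\qquad K=\begin{bmatrix}0&X\\-X^T&0\end{bmatrix},\qquad \nu=r+c.
\end{equation}
By Lemma~\ref{lem:ops}, one passes freely between descriptions of $X$ and of $Y$.

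\begin{lem}\label{lem:cayley}
The matrix $Y$ is well defined, its entries are at most $1$ in absolute value, and
$\delta(Y)\le H(X)^2$.
\end{lem}

\begin{proof}
Since $K$ is skew-symmetric, $\|(I+K)x\|_2^2=\|x\|_2^2+\|Kx\|_2^2$. So $I+K$ is invertible, and $Y$
has spectral norm at most $1$.

A minor of $K$ is zero or, up to sign, a product of two minors of $X$. A minor of $I+K$ is an
integer combination of minors of $K$, hence it becomes an integer when multiplied by $\delta(X)^2$.
Moreover $\det(I+K)=\det(I+XX^T)$, so that $\delta(X)^2\det(I+K)=H(X)^2$, which is an integer. By
Jacobi's identity, a minor of $Y$ is up to sign a minor of $I+K$ divided by $\det(I+K)$. Thus
$H(X)^2$ is a common denominator of the minors of $Y$.
\end{proof}

\subsection{Splitting off the largest denominators}

The next lemma is a form of elimination with complete pivoting, carried out at all primes at once.

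\begin{lem}\label{lem:deflate}
Let $Z$ be a rational matrix and $d_i=d_i(Z)$. Let $x_1,\ldots,x_k$ be integer columns and
$y_1,\ldots,y_k$ integer rows such that, modulo $\ZZ$,
\[
y_iZx_i\equiv 1/d_i,\qquad y_iZx_j\equiv0\quad(i\ne j).
\]
Then $v_i=d_iZx_i$ and $u_i=d_iy_iZ$ are integer vectors, and $Z-\sum_{i\le k}v_iu_i/d_i$ has
denominators $d_{k+1},d_{k+2},\ldots$
\end{lem}

\begin{proof}
The matrix $d_1Z$ is integral, hence so are $v_1$ and $u_1$. Let $g\in\Gamma(Z)$ be the class of
$Zx_1$. Multiplication by $y_1$ defines a homomorphism $\varphi:\Gamma(Z)\to\frac1{d_1}\ZZ/\ZZ$ with
$\varphi(g)=1/d_1$. It follows that $g$ has order $d_1$, and that
$\Gamma(Z)=\langle g\rangle\oplus\ker\varphi$.

Let $Z'=Z-v_1u_1/d_1$. For an integer column $\xi$ we have $Z'\xi=Z\xi-(d_1y_1Z\xi)\,Zx_1$. The class
of this vector is the projection of the class of $Z\xi$ onto $\ker\varphi$. Therefore
$\Gamma(Z')=\ker\varphi$, whose invariant factors are $d_2,d_3,\ldots$

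For $j\ge2$, the vectors $Z'x_j-Zx_j=-v_1(y_1Zx_j)$ and $y_jZ'-y_jZ=-(y_jZx_1)u_1$ are integral. So
the hypothesis holds for $Z'$ with the indices $2,\ldots,k$. The vectors $v_j$ and $u_j$ defined from
$Z'$ differ from those defined from $Z$ by $d_j$ times integer vectors. This changes $v_ju_j/d_j$ by
an integer matrix only, and we conclude by induction.
\end{proof}

Suitable vectors $x_i$ and $y_i$ will be read from the Smith form of a small random projection.

\begin{lem}\label{lem:random}
Let $Z\in\QQ^{\nu\times\nu}$ with $eZ$ integral, and let $\kappa=k+\tau$ with $\tau\ge2$. Let
$J\in\ZZ^{\nu\times\kappa}$ and $J'\in\ZZ^{\kappa\times\nu}$ have independent entries, uniform in
$\{0,\ldots,e-1\}$. With probability at least $1-2^{2-\tau}$ we have $d_i(J'ZJ)=d_i(Z)$ for all
$i\le k$.
\end{lem}

\begin{proof}
The columns of $ZJ$ are independent uniform elements of $\Gamma(Z)$. Their images in the quotient
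$G=\bigoplus_{i\le k}\ZZ/d_i(Z)\ZZ$ generate $G$ unless, for some prime $p$, they all lie in a
hyperplane of $G/pG$. There are fewer than $p^k$ hyperplanes, so this has probability at most
$\sum_pp^{-\tau}\le2^{2-\tau}\sum_pp^{-2}<2^{1-\tau}$.

Suppose that they generate $G$. Then $\Gamma(ZJ)$ is a subgroup of $\Gamma(Z)$ and has $G$ as a
quotient. The invariant factors of a subgroup or of a quotient divide those of the group, hence
$d_i(ZJ)=d_i(Z)$ for $i\le k$. It remains to apply the same argument to $(ZJ)^T$ and $J'^T$.
\end{proof}

\subsection{Short descriptions of outer products}

An outer product $vu/d$ has rank one and long entries. Modulo an integer matrix, we trade it for a
matrix of higher rank that is small and has a description with short entries.

\begin{lem}\label{lem:piece}
Let $d\ge2$, let $v$ be a column and $u$ a row with $\nu$ entries in $\{0,\ldots,d-1\}$, and let
$\beta=2^s$ with $s\ge1$ an integer. Put $\ell=\lceil(\log d)/s\rceil$. In $\sO(\nu\ell s)$ bit
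operations one can compute $G\in\ZZ^{\nu\times\ell}$, a non-singular
$\Lambda\in\ZZ^{\ell\times\ell}$ (in sparse form), and $C\in\ZZ^{\ell\times\nu}$, such that
$E=G\Lambda^{-1}C$ differs from $vu/d$ by an integer matrix. The entries of $G$, $\Lambda$, $C$ and
$E$ are bounded by $\ell\beta$.
\end{lem}

\begin{proof}
Since $d\le\beta^\ell$, we may write $u=\sum_{t<\ell}\beta^tu^{(t)}$ and
$d=\sum_{t<\ell}\beta^ta_t$, where the $a_t$ and the entries of the $u^{(t)}$ are integers in
$[0,\beta]$. Let $C$ have rows $u^{(0)},\ldots,u^{(\ell-1)}$. Let $w_t\in[0,1)^\nu$ be the fractional
part of $\beta^tv/d$, and put
\[
\Lambda=\begin{bmatrix}
\beta&&&a_0\\
-1&\ddots&&\vdots\\
&\ddots&\beta&a_{\ell-2}\\
&&-1&a_{\ell-1}
\end{bmatrix},\qquad G=[\,w_0\ \cdots\ w_{\ell-1}\,]\,\Lambda .
\]
The first $\ell-1$ columns of $\Lambda$ are independent, and
$(1,\beta,\ldots,\beta^{\ell-1})\Lambda=(0,\ldots,0,d)$. Hence $\Lambda$ is non-singular.

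The first $\ell-1$ columns of $G$ are the vectors $\beta w_t-w_{t+1}=\lfloor\beta w_t\rfloor$, that
is, the leading digits of $v/d$ in base $\beta$. The last column is $\sum_ta_tw_t$. It is congruent
to $\sum_ta_t\beta^tv/d=v$ modulo $\ZZ^\nu$, so it is integral, and its entries lie in
$[0,\ell\beta]$. Next, $E=\sum_tw_tu^{(t)}$ is congruent to $\sum_t\beta^tvu^{(t)}/d=vu/d$, and its
entries also lie in $[0,\ell\beta]$.

One division per entry gives $v/d$ to $\ell s+\lceil\log\ell\rceil+2$ binary places. This provides
the digits, and every $w_t$ with error at most $1/(4\ell\beta)$. The last column of $G$ is then
obtained by rounding.
\end{proof}

\section{The condensation algorithm}\label{sec:condense}

We are given a description of format $(N,b)$ of a non-empty matrix $X\in\QQ^{r\times c}$, an integer
$m$ with $\max(r,c)\le m\le N$, and an integer $h\ge\max(1,\hgt(X))$. We set
\[
\nu=r+c,\qquad s=\lceil2h/m\rceil,\qquad\beta=2^s,\qquad\tau=\lceil\log\nu\rceil+4.
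\]
The algorithm subtracts from $Y$ matrices $E_i=G_i\Lambda_i^{-1}C_i$ given by Lemma~\ref{lem:piece},
until what remains is integral. We write $G$, $\Lambda$ and $C$ for the concatenation of the $G_i$
found so far, the direct sum of the $\Lambda_i$, and the stack of the $C_i$. The remainder
$Z=Y-G\Lambda^{-1}C$ is never evaluated. Its description is obtained by bordering that of $Y$ with
$\Lambda$, $C$ and $G$. From one round to the next, the number of terms extracted is doubled and the
bound on the working precision is halved.

\medskip
\noindent Algorithm {\sc Condense}\\
\emph{Input:} a description of $X$, and the integers $m$ and $h$.
\begin{description}
\item[\normalfont\sc step i.] Form a description of $Y$, see~(\ref{eq:cayley}). Set $Z:=Y$, and let
$e$ be the absolute value of the determinant of its inner block.
\item[\normalfont\sc step ii.] For $k=1,2,4,\ldots$, while $k\le\nu$ and $e>1$, put $\kappa=k+\tau$
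and do the following.
\begin{enumerate}
\item[(a)] Draw $J$ and $J'$ as in Lemma~\ref{lem:random}. Compute $V=eZJ$ and $V'=eJ'Z$ by
Proposition~\ref{prop:basic}(iii).
\item[(b)] Compute the Smith form $\Phi\,(J'V)\,\Psi\equiv\diag(f_1,\ldots,f_\kappa)\bmod e$, where
$\Phi$ and $\Psi$ are invertible modulo $e$, and $f_1\mid\cdots\mid f_\kappa\mid e$ are positive.
\item[(c)] For $i=1,\ldots,k$, and with $j=k-1+i$, set
\[
d_j:=e/f_i,\qquad v_j:=((V\Psi)[:,i]\bmod e)/f_i,\qquad u_j:=((\Phi V')[i,:]\bmod e)/f_i.
\]
Restart from {\sc step i} if a division is inexact, if $d_1\cdots d_{2k-1}>2^{2h}$, or if more than
$\nu$ of the $d_j$ exceed $1$.
\item[(d)] For each new $d_j>1$, build $E_j$ from $d_j$, $v_j$, $u_j$ and $\beta$, and subtract it
from $Z$. Set $e:=d_{2k-1}$.
\end{enumerate}
\item[\normalfont\sc step iii.] Apply Proposition~\ref{prop:basic}(iii) to $Z$ with $e=1$ and $J=I$,
and call the result $T_0$. Restart from {\sc step i} if an entry of $T_0$ exceeds $4m\beta$ in
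absolute value, or if $Z-T_0\ne0$.
\end{description}
\emph{Output:} the description
\begin{equation}\label{eq:output}
\begin{bmatrix}M_Y&F_2\\-F_1&0\end{bmatrix},\qquad M_Y=\begin{bmatrix}\Lambda&C\\-G&T_0\end{bmatrix},
\end{equation}
where the $0/1$ matrices $F_1$ and $F_2$ select the first $r$ of the last $\nu$ rows, and the last
$c$ columns, respectively.

\begin{thm}\label{thm:condense}
Let $X\in\QQ^{r\times c}$ be given by a description of format $(N,b)$. Let $\max(r,c)\le m\le N$ and
$h\ge\max(1,\hgt(X))$. Algorithm {\sc Condense} is a Las Vegas algorithm that returns a description
of $X$ of format
\[
\bigl(6m,\ 2h/m+\log m+3\bigr)
\]
in an expected $\sO(N^\omega(b+h/m))$ bit operations.
\end{thm}

\begin{proof}
\emph{Any output is correct and has the stated format.} The tests in (c) ensure that at most
$\nu\le2m$ terms are subtracted, and that $\sum_j\log d_j\le2h$. The dimension of $\Lambda$ is
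therefore at most $2m+2h/s\le3m$ at all times. By Lemmas~\ref{lem:cayley} and~\ref{lem:piece}, the
entries of $Z$ are bounded by $1+3m\beta\le4m\beta$, and so are those of $G$, $\Lambda$ and $C$.

If {\sc step iii} is passed, then $Y=T_0+G\Lambda^{-1}C$, so that $M_Y$ is a description of $Y$. As
$Y$ is invertible, so is $M_Y$, and the trailing $\nu\times\nu$ block of $M_Y^{-1}$ is $Y^{-1}=I+K$.
Hence $F_1M_Y^{-1}F_2=X$, and (\ref{eq:output}) describes $X$. Its dimensions are at most $3m+2m+m$,
and $\log(4m\beta)\le2h/m+\log m+3$.

\emph{Cost of one attempt.} Put $B=b+\lceil h/m\rceil+\lceil\log N\rceil$. The description of $Z$
always has format $(O(N),O(B))$. In round $k$ we claim that $\log e=O(NB/k)$. For $k=1$ this is
Hadamard's inequality. For $k\ge2$, the number $e=d_{k-1}$ divides all of $d_1,\ldots,d_{k-1}$ by
construction, so $(k-1)\log e\le2h\le2NB$.

The entries of $eZJ$ and $eJ'Z$ are bounded by $4m\beta\nu e^2$. Since $k\le2N$, we may use
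Proposition~\ref{prop:basic}(iii) with $\lambda=\Theta(NB/k)$. We apply it to $Z$ and to $Z^T$, on
$O(\log N)$ groups of at most $k$ columns. Thus (a) costs $\sO(N^\omega B)$. The Smith form, by
result (A3) of the Appendix, and the products modulo $e$ in (b) and (c) cost
\[
\sO\bigl((1+\nu/\kappa)\,\kappa^\omega\,NB/k\bigr)=\sO(N^2k^{\omega-2}B)\subseteq\sO(N^\omega B).
\]
The calls to Lemma~\ref{lem:piece} cost $\sO(m^2s)$ altogether. There are $O(\log N)$ rounds.
{\sc step i} and {\sc step iii} cost $\sO(N^\omega B)$ by Proposition~\ref{prop:basic}, with
$\lambda=\Theta(B)$ for the latter. These bounds hold whatever the random choices.

\emph{Probability of success.} Consider the following property at the start of round $k$: we have
$d_j=d_j(Y)$ for $j<k$, and the denominators of $Z$ are $d_k(Y),d_{k+1}(Y),\ldots$ It holds for
$k=1$. It implies that $eZ$ is integral, so that $V$ and $V'$ are computed correctly.

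The group $\Gamma(J'ZJ)$ is isomorphic to the column span of $J'V$ modulo $e$, hence
$d_i(J'ZJ)=e/f_i$. Suppose that the event of Lemma~\ref{lem:random} occurs. Then $e/f_i=d_i(Z)$ for
$i\le k$, and Lemma~\ref{lem:deflate} applies to the columns $x_i$ of $J\Psi$ and the rows $y_i$ of
$\Phi J'$. The divisions in (c) are then exact, and they give the vectors of that lemma reduced
modulo the corresponding denominators. The other two tests are passed by~(\ref{eq:delta}) and
Lemma~\ref{lem:cayley}. Each $E_j$ differs from $v_ju_j/d_j$ by an integer matrix, and so the
property holds for $2k$.

If the event occurs in every round, then $Z$ is integral when the loop ends, because either $e=1$ or
at least $\nu$ denominators have been removed. {\sc step iii} is then passed. There are at most
$\nu$ rounds, so an attempt fails with probability at most $\nu2^{2-\tau}\le1/4$.
\end{proof}

\section{Application to exact elimination}\label{sec:lu}

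We return to the notation of Section~\ref{sec:bareiss}. After padding with zeros, $n\ge2$ is a power
of two. Put $h=n(b+\log n)$. By Lemma~\ref{lem:height},
\begin{equation}\label{eq:allblocks}
\text{every submatrix of every }S^{(j)}\text{ has height at most }h.
\end{equation}
We say that a description is \emph{$m$-condensed} if it has format $(6m,2h/m+\log m+3)$. Suppose that
a submatrix of some $S^{(j)}$, with at most $m$ rows and columns, is obtained from $O(1)$
descriptions that are $m$-condensed or $2m$-condensed, by $O(1)$ uses of Lemma~\ref{lem:ops}. Since
$h\ge n\ge m$, Theorem~\ref{thm:condense} gives an $m$-condensed description of it in
\begin{equation}\label{eq:unit}
\sO(m^{\omega-1}h)
\end{equation}
bit operations. Only the height of the resulting submatrix matters here, and not that of the
intermediate expressions.

We follow the usual recursion on column panels (see \citealp{Tol97}). A panel of width $m$ is cut
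into $n/m$ square blocks, each with its own description. The pivot rows are not known in advance and
may be scattered among the blocks, so they have to be gathered before an update. An
\emph{$m$-interval} is a set $\{im+1,\ldots,(i+1)m\}$, with $m$ a power of two.

\medskip
\noindent Algorithm {\sc Panel}\\
\emph{Input:} an $m$-interval $\cC$ of columns, with first element $j$, the previous columns having
been processed; an $m$-condensed description of $S[\cR,\cC]$ for every $m$-interval $\cR$ of rows,
where $S=S^{(j)}$.
\begin{description}
\item[\normalfont\sc step i.] If $m=1$, evaluate the $n$ entries of $S[:,j]$, and multiply them by
the current $\Delta_k$. If the column is non-zero, append it to $L$ and apply the pivoting rule.
Return.
\item[\normalfont\sc step ii.] Let $\cC_1$ and $\cC_2$ be the two halves of $\cC$. For every
$(m/2)$-interval $\cR$, compute an $(m/2)$-condensed description of $S[\cR,\cC_1]$. Call {\sc Panel}
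on $\cC_1$. Let $\rho'$ and $\gamma'$ be the pivot rows and columns that this call has chosen.
\item[\normalfont\sc step iii.] Compute an $m$-condensed description of $S[\rho',\cC]$ along a binary
tree whose leaves are the $m$-intervals $\cR$. A leaf holds $S[\rho'\cap\cR,\cC]$. An internal node
stacks the matrices of its two children and condenses the result. Empty matrices are ignored.
\item[\normalfont\sc step iv.] For every $(m/2)$-interval $\cR$, compute an $(m/2)$-condensed
description of
\begin{equation}\label{eq:update}
S^{(j+m/2)}[\cR,\cC_2]=S[\cR,\cC_2]-S[\cR,\gamma']\,S[\rho',\gamma']^{-1}S[\rho',\cC_2].
\end{equation}
\item[\normalfont\sc step v.] Call {\sc Panel} on $\cC_2$.
\end{description}
\emph{Output:} the pivots and the columns of $L$ that belong to $\cC$.

\begin{thm}\label{thm:lu}
Let $A\in\ZZ^{n\times n}$, of any rank, have entries bounded by $2^b$, and let a row pivoting rule be
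given. A Las Vegas algorithm computes the pivots and the fraction-free factors~(\ref{eq:ldu}) in an
expected $\sO(n^3b)$ bit operations, plus the cost of applying the rule. For partial pivoting the
total is $\sO(n^3b)$. The bound holds with classical matrix multiplication.
\end{thm}

\begin{proof}
We call {\sc Panel} with $m=n$. The matrix $A$, with an empty inner block, is an $n$-condensed
description of $S^{(1)}$. Identity~(\ref{eq:update}) is the quotient formula for Schur complements.
It also holds in the pivot rows, where both sides vanish. Every description is exact, so by
induction the rule is shown the same columns as in Section~\ref{sec:bareiss}.

Each matrix to be condensed is a submatrix of $S^{(j)}$ or of $S^{(j+m/2)}$. In {\sc step iii} it has
$m$ columns and at most $|\rho'|\le m/2$ rows. Hence (\ref{eq:allblocks}) and~(\ref{eq:unit}) apply.
Apart from its recursive calls, a panel of width $m\ge2$ needs $O(n/m)$ condensations. A panel of
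width one evaluates $n$ descriptions of dimension at most $6$, at a cost $\sO(h)$ each. There are
$n/m$ panels of width $m$, so the total is
\[
\sum_{m=1,2,4,\ldots,n}\Bigl(\frac nm\Bigr)^2\sO(m^{\omega-1}h)
=\sO\Bigl(n^2h\sum_mm^{\omega-3}\Bigr)=\sO(n^3b)
\]
for every $\omega\le3$. Partial pivoting adds $O(n^2)$ comparisons of integers of $O(h)$ bits.

This gives $L$, the pivots and $D$. To obtain $U$, we run the same algorithm on $A^T$, with the
columns $\rho_1,\ldots,\rho_r$ placed first, and with the rule that selects $\gamma_k$ at the $k$th
step. The current matrices are the transposes of the previous ones, up to the order of the columns.
The columns produced are therefore the rows of $U$.
\end{proof}

\begin{cor}\label{cor:gs}
Let $a_1,\ldots,a_r\in\ZZ^n$ be linearly independent, with entries bounded by $2^b$. Their
Gram--Schmidt vectors $a_i^*$, and the coefficients $\mu_{ij}$ in
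$a_i=a_i^*+\sum_{j<i}\mu_{ij}a_j^*$, can be computed exactly by a Las Vegas algorithm in an expected
$\sO(n^3b)$ bit operations.
\end{cor}

\begin{proof}
Let $A$ have rows $a_i$. Apply Theorem~\ref{thm:lu}, with diagonal pivots, to $[\,AA^T\ \ A\,]$, whose
entries have $O(b+\log n)$ bits. The pivots $\Delta_i$ are the Gram determinants, which are positive.
Row $i$ of $U$ ends with $\Delta_{i-1}a_i^*$, and $L[i,j]=\Delta_j\mu_{ij}$ for $i>j$.
\end{proof}

\section{Application to sequences of determinants}\label{sec:seq}

If only one number is wanted at each step, a single block per panel is enough, and the cost falls to
that of a matrix product. Some care is needed because the determinants in the sequence may vanish,
in which case they cannot serve as pivots.

\begin{thm}\label{thm:seq}
Let $W_1,\ldots,W_n\in\ZZ^{n\times n}$ have entries bounded by $2^b$, each one being obtained from
the previous one by replacing a column. Given $W_1$ and all the replacements, a Las Vegas algorithm
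computes $\det W_1,\ldots,\det W_n$ in an expected $\sO(n^\omega b)$ bit operations.
\end{thm}

\begin{proof}
We may assume that $n\ge2$ is a power of two, by bordering with an identity block and repeating the
last matrix. Let $W\in\ZZ^{n\times(2n-1)}$ consist of the columns of $W_1$ and the $n-1$ new columns.
Then $W_t=W[:,\sigma_t]$ for lists $\sigma_t$ of $n$ indices, and consecutive lists differ in one
position.

Let $\cT$ be an $m$-interval of values of $t$. Let $\Pi_\cT$ be the set of positions where the lists
$\sigma_t$, $t\in\cT$, do not all agree. Let $F_\cT$ be the set of indices that these lists show at
those positions. We have $|\Pi_\cT|<m$ and $|F_\cT|<2m$. Call a list \emph{admissible} for $\cT$ if it
agrees with these $\sigma_t$ outside $\Pi_\cT$, and takes its other values in $F_\cT$. A \emph{base}
for $\cT$ is a non-singular matrix $W_\cT=W[:,\sigma]$ with $\sigma$ admissible. If there is no base,
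then $\det W_t=0$ for all $t\in\cT$. If $\cT=\{t\}$, the only possible base is $W_t$.

Going down the binary tree of intervals, we either find that $\cT$ has no base, or we compute for
some base the integer $\det W_\cT$ and a description of
\[
X_\cT=(W_\cT^{-1}W)[\Pi_\cT,F_\cT].
\]
The matrix $W_\cT^{-1}W$ is a Schur complement of
$\left[\begin{smallmatrix}W_\cT&W\\-I&0\end{smallmatrix}\right]$. By Lemma~\ref{lem:height},
$\hgt(X_\cT)\le h$ where now $h=2n(b+\log n+1)$. We keep the description $2m$-condensed for this
value of $h$.

Let $\cT'$ be a half of $\cT$, and let $\sigma$ be admissible for $\cT'$. Then $\sigma$ is admissible
for $\cT$. With the positions outside $\Pi_\cT$ listed first,
\[
W_\cT^{-1}W[:,\sigma]=\begin{bmatrix}I&*\\0&X_\sigma\end{bmatrix},
\]
where $X_\sigma$ is the square matrix formed by the columns of $X_\cT$ that $\sigma$ names at the
positions $\Pi_\cT$. The columns of $X_\sigma$ at the positions $\Pi_\cT\setminus\Pi_{\cT'}$ are
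prescribed, and the others are free in $F_{\cT'}$. Proposition~\ref{prop:basic}(ii) therefore finds a
$\sigma$ with $X_\sigma$ non-singular, or shows that $\cT'$ has no base. In the first case we take
$W_{\cT'}=W[:,\sigma]$, and the block form above gives
\[
\det W_{\cT'}=\det W_\cT\cdot\det X_\sigma,\qquad
X_{\cT'}=(X_\sigma^{-1}X_\cT)[\Pi_{\cT'},F_{\cT'}].
\]
The first quantity is computed by Proposition~\ref{prop:basic}(i). The second, unless it is empty, is
described by Lemma~\ref{lem:ops} and then condensed. The root is treated in the same way, starting
from the matrix $I$ in place of $W_\cT$, with all the positions and all the indices, hence with $W$
in place of $X_\cT$.

An $m$-interval costs $\sO(m^{\omega-1}h)$. The total is
$\sum_m(n/m)\,\sO(m^{\omega-1}h)=\sO(n^{\omega-1}h)=\sO(n^\omega b)$.
\end{proof}

\begin{cor}\label{cor:minors}
Let $A\in\ZZ^{n\times n}$, possibly singular, have entries bounded by $2^b$. A Las Vegas algorithm
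computes each of the following in an expected $\sO(n^\omega b)$ bit operations:
\begin{enumerate}
\item[(i)] all the leading principal minors of $A$;
\item[(ii)] the squared norms of the Gram--Schmidt vectors of its rows, if they are independent;
\item[(iii)] any $n$ prescribed entries of the adjoint of $A$, for instance its diagonal.
\end{enumerate}
\end{cor}

\begin{proof}
For (i), let $W_t$ consist of the first $t$ columns of $A$ and the last $n-t$ columns of $I$. The
numbers in (ii) are the ratios of consecutive leading principal minors of $AA^T$. For (iii), the
entry $(j,i)$ of the adjoint is the determinant of $A$ with column $j$ replaced by the $i$th unit
vector. Two replacements lead from one such matrix to the next, so two uses of
Theorem~\ref{thm:seq} suffice.
\end{proof}

\section{Concluding remarks}

Up to logarithmic factors and randomization, the exact triangular factors of an integer matrix cost
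no more in the worst case than writing them down. The pivots of an elimination without row exchanges
cost no more than a matrix product. Both facts come from the same property: a rational matrix can be
brought back, at the price of a few matrix products, to a description whose size is governed by its
height.

Several questions are left open. Our algorithms use random projections and random primes, and we
have not derandomized them. Theorem~\ref{thm:lu} takes the columns in a fixed order, so it does not
cover complete pivoting. Finally, condensation depends on gcds and on the ordering of the integers.
It does not settle the question, raised by \citet{Vil08}, of computing the whole polynomial adjoint
of a matrix pencil over an abstract ring as cheaply as its size suggests.

\section*{Appendix: basic computations with descriptions}

We use the following results. In (A1), (A2) and (A4), the matrices $P$ and $M$ are integral, with
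dimensions at most $N$ and entries bounded by $2^b$, where $b\ge\log N$.

\begin{enumerate}
\item[(A1)] The determinant of a non-singular $P$ is computed by a Las Vegas algorithm in
$\sO(N^\omega b)$ bit operations \citep{Sto05}.
\item[(A2)] For a non-singular $P$, a Las Vegas algorithm finds an integer $q\ge2^b$ coprime to
$\det P$, with $\log q=O(b)$. If $C$ has $\kappa$ columns with entries reduced modulo $q^t$, and
$\kappa t=O(N)$, then $P^{-1}C\bmod q^t$ can be computed. Both tasks cost $\sO(N^\omega b)$
(\citealp[Corollary~7]{BLS19}; \citealp[Section~3]{BLS23}). The cited statements are in terms of the
actual dimension and norm of $P$. The present form follows by bordering $P$ with a diagonal block
$2^{\lceil b\rceil}I$.
\item[(A3)] The Smith form of a $\kappa\times\kappa$ matrix over $\ZZ/e\ZZ$, together with invertible
left and right transformations, is computed in $\sO(\kappa^\omega\log e)$ bit operations
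\citep[Chapter~7]{Sto00}.
\item[(A4)] One can draw a prime of $O(\log(Nb))$ bits that, with probability at least $1/2$, does not
divide a given non-zero minor of $M$ \citep[Chapter~18]{vzGG13}. Modulo this prime, the
lexicographically first maximal set of independent columns of $M$, and a non-singular submatrix of
maximal order, are found in $\sO(N^\omega b)$ bit operations \citep{IMH82}.
\end{enumerate}

The zero test and the rank in Proposition~\ref{prop:basic}(i) are the subject of \citet{Sto09}. We
include a short argument based on (A1).

\begin{proof}[Proof of Proposition~\ref{prop:basic}]
Let $M=\left[\begin{smallmatrix}P&Q\\R&T\end{smallmatrix}\right]$ be the description of $X$.

(i) If $X$ is square and non-singular, then $\det X=\det M/\det P$ is given by (A1). For any $X$, the
matrix $I+XX^T$ is non-singular, and it has a description of format $(O(N),b)$ by
Lemma~\ref{lem:ops}. Its determinant is $1$ if and only if $X=0$, which gives the zero test.

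For the rank, use (A4) to find a submatrix of $M$ that is non-singular and of maximal order modulo a
random prime. Its order is $\rank M$ if and only if its Schur complement in $M$ is zero. We test
this, and repeat if necessary. Each trial succeeds with probability at least $1/2$. The rank of $X$
is $\rank M$ minus the dimension of $P$. This also detects the case $\det X=0$.

(ii) A completion exists if and only if the given columns are independent and $\rank X=r$, which is
decided by (i). Suppose that it exists. Order the columns of $M$ with those of the inner block first,
followed by the given ones. Some non-singular square submatrix of $M$ contains all these columns and
all the rows. If the prime of (A4) does not divide its determinant, then the first maximal
independent set modulo the prime contains these columns and has full size. We repeat until this
happens. The selected columns of $M$ are then independent over $\QQ$, and those outside the inner
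block give the required basis.

(iii) Take $q$ as in (A2) and $t=\lceil(\lambda+2)/b\rceil$. Then $q^t>2^{\lambda+1}$ and
$\kappa t=O(N)$. We compute
\[
e\bigl(TJ-RP^{-1}(QJ)\bigr)\bmod q^t,
\]
and return the residues of least absolute value. The multiplication by $P^{-1}$ is done by (A2). For a
product by $Q$, $R$ or $T$, cut each entry of the other factor into $O(t)$ pieces of $O(b)$ bits. This
turns that factor into a matrix with $O(\kappa t)=O(N)$ columns, and the product costs
$\sO(N^\omega b)$. If $eXJ$ is integral with entries bounded by $2^\lambda$, it is equal to the matrix
returned.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Bareiss(1968)]{Bar68}
Bareiss, E.~H., 1968. Sylvester's identity and multistep integer-preserving Gaussian elimination.
Math. Comp. 22, 565--578.

\bibitem[Birmpilis et~al.(2019)]{BLS19}
Birmpilis, S., Labahn, G., Storjohann, A., 2019. Deterministic reduction of integer nonsingular
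linear system solving to matrix multiplication. In: Proc. ISSAC 2019. ACM.

\bibitem[Birmpilis et~al.(2020)]{BLS20}
Birmpilis, S., Labahn, G., Storjohann, A., 2020. A Las Vegas algorithm for computing the Smith form
of a nonsingular integer matrix. In: Proc. ISSAC 2020. ACM.

\bibitem[Birmpilis et~al.(2023)]{BLS23}
Birmpilis, S., Labahn, G., Storjohann, A., 2023. A fast algorithm for computing the Smith normal
form with multipliers for a nonsingular integer matrix. J. Symbolic Comput. 116. arXiv:2111.09949.

\bibitem[Bunch and Hopcroft(1974)]{BuHo74}
Bunch, J.~R., Hopcroft, J.~E., 1974. Triangular factorization and inversion by fast matrix
multiplication. Math. Comp. 28, 231--236.

\bibitem[Eberly et~al.(2000)]{EGV00}
Eberly, W., Giesbrecht, M., Villard, G., 2000. On computing the determinant and Smith form of an
integer matrix. In: Proc. 41st FOCS. IEEE.

\bibitem[Edmonds(1967)]{Edm67}
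Edmonds, J., 1967. Systems of distinct representatives and linear algebra. J. Res. Nat. Bur.
Standards 71B, 241--245.

\bibitem[Erlingsson et~al.(1996)]{EKM96}
Erlingsson, \'U., Kaltofen, E., Musser, D., 1996. Generic Gram--Schmidt orthogonalization by exact
division. In: Proc. ISSAC 1996. ACM.

\bibitem[von zur Gathen and Gerhard(2013)]{vzGG13}
von zur Gathen, J., Gerhard, J., 2013. Modern Computer Algebra, 3rd edition. Cambridge University
Press.

\bibitem[Gupta et~al.(2012)]{GSSV12}
Gupta, S., Sarkar, S., Storjohann, A., Valeriote, J., 2012. Triangular $x$-basis decompositions and
derandomization of linear algebra algorithms over $K[x]$. J. Symbolic Comput. 47, 422--453.

\bibitem[Ibarra et~al.(1982)]{IMH82}
Ibarra, O.~H., Moran, S., Hui, R., 1982. A generalization of the fast LUP matrix decomposition
algorithm and applications. J. Algorithms 3, 45--56.

\bibitem[Jeannerod and Villard(2005)]{JeVi05}
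Jeannerod, C.-P., Villard, G., 2005. Essentially optimal computation of the inverse of generic
polynomial matrices. J. Complexity 21, 72--86.

\bibitem[Kailath(1980)]{Kai80}
Kailath, T., 1980. Linear Systems. Prentice-Hall.

\bibitem[Kaltofen(1992)]{Kal92}
Kaltofen, E., 1992. On computing determinants of matrices without divisions. In: Proc. ISSAC 1992.
ACM.

\bibitem[Malaschonok(2025)]{Mal25}
Malaschonok, G., 2025. LSU factorization. arXiv:2503.13640.

\bibitem[Middeke et~al.(2021)]{MJK21}
Middeke, J., Jeffrey, D.~J., Koutschan, C., 2021. Common factors in fraction-free matrix
decompositions. Math. Comput. Sci. 15. arXiv:2005.12380.

\bibitem[Schmidt(1967)]{Sch67}
Schmidt, W.~M., 1967. On heights of algebraic subspaces and diophantine approximations. Ann. of
Math. 85, 430--472.

\bibitem[Storjohann(2000)]{Sto00}
Storjohann, A., 2000. Algorithms for matrix canonical forms. Ph.D. thesis, ETH Z\"urich.

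\bibitem[Storjohann(2005)]{Sto05}
Storjohann, A., 2005. The shifted number system for fast linear algebra on integer matrices.
J. Complexity 21, 609--650.

\bibitem[Storjohann(2009)]{Sto09}
Storjohann, A., 2009. Integer matrix rank certification. In: Proc. ISSAC 2009. ACM.

\bibitem[Storjohann(2015)]{Sto15}
Storjohann, A., 2015. On the complexity of inverting integer and polynomial matrices. Comput.
Complexity 24, 777--821.

\bibitem[Toledo(1997)]{Tol97}
Toledo, S., 1997. Locality of reference in LU decomposition with partial pivoting. SIAM J. Matrix
Anal. Appl. 18, 1065--1081.

\bibitem[Villard(2008)]{Vil08}
Villard, G., 2008. Kaltofen's division-free determinant algorithm differentiated for matrix adjoint
computation. arXiv:0810.5647.

\bibitem[Villard(2026)]{Vil26}
Villard, G., 2026. On computing the determinant over a ring. arXiv:2611.07786.

\bibitem[Zhou et~al.(2015)]{ZLS15}
Zhou, W., Labahn, G., Storjohann, A., 2015. A deterministic algorithm for inverting a polynomial
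matrix. J. Complexity 31, 162--173.

\end{thebibliography}
\end{document}
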